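# SQUARE ROOT EXPANSIONS OF THE OPTIMAL VALUE IN BANACH SPACES: NECESSITY OF REFLEXIVITY AND BOUNDS ON THE FLUCTUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v(u)$ be the optimal value of a perturbed problem without Lagrange multipliers. Bonnans and Cominetti proved that in a reflexive space $(v(u)-v(0))/\sqrt u$ converges, under qualification, second-order, semicontinuity, and no-curvature assumptions. We show that in *every* nonreflexive space this fails for a convex quadratic problem, with infinitely many constraints, that satisfies all the other assumptions. Their theorem on directional differentiability needs reflexivity in the same sense, with a nonconvex quadratic example. Since the convergence has no rate, we then count the fluctuations of size $\varepsilon$ of the quotient. We do so for convex problems that satisfy the other assumptions and whose constraint mapping has a Lipschitz second derivative and sends the reference point to the vertex of a cone. For this class, a bound on the growth of the count exists if and only if the space is superreflexive. In infinite-dimensional Hilbert and $L^p$ spaces, $1<p<\infty$, the worst-case count is $\exp(\Theta(1/\varepsilon))$, and no infinite-dimensional space does better. An appendix shows that the restorability hypothesis of Bonnans and Cominetti is redundant.

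**Key words.** sensitivity analysis, marginal function, square root expansion, reflexivity, superreflexivity, fluctuation bounds

**AMS subject classifications.** 46B10, 46N10, 49K40, 90C31

## 1. Introduction

Consider the family of problems

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)\in K\},\qquad u\ge0 .$$

Here $x$ ranges over a Banach space $X$, the set $K$ is closed and convex in a Banach space $Y$, and $f,G$ are of class $C^2$. We write $F(u)$ for the feasible set and $v(u)$ for the optimal value, and we fix a solution $x_0$ of $(P_0)$. Derivatives without an argument are taken at $(x_0,0)$.

Bonnans and Cominetti [7] computed the first term of $v(u)-v(0)$ when solutions move like $\sqrt u$, extending results for nonlinear programming [12, 6]. They assume that $X$ is reflexive, and they give no estimate of the remainder. This paper examines how far these two features can be improved.

We first recall their setting. The Lagrange multipliers, singular multipliers, and approximate critical cones are

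$$\Lambda_0=\{\lambda\in N_K(G(x_0,0)): f'_x+\lambda\circ G'_x=0\},\qquad \Lambda^s=\{\lambda\in N_K(G(x_0,0))\setminus\{0\}:\lambda\circ G'_x=0\},$$

$$C_\sigma=\{d: f'_xd\le\sigma\|d\|,\ G'_xd\in T_K(G(x_0,0))+\sigma\|d\|B_Y\},\qquad\sigma\ge0 .$$

An *$o(\sqrt u)$-optimal path* is a family $x_u\in F(u)$ with $x_u\to x_0$ and $f(x_u,u)\le v(u)+o(\sqrt u)$, and similarly for other error terms. The directional constraint qualification is

$$(DCQ)\qquad 0\in\operatorname{int}\,[G(x_0,0)+G'(X\times(0,\infty))-K].$$

Its strong form $(SDCQ)$ adds a restorability property, recalled in the appendix. Consider the following hypotheses.

**(H1)** $(SDCQ)$ holds, and $\operatorname{dist}(G(x_0,0)+tG'_xd,K)=o(t^2)$ for each $d\in C_0$.

**(H2)** $\Lambda_0=\emptyset$, an $o(\sqrt u)$-optimal path exists, and for some $\alpha,\sigma>0$,
$$\sup\{\langle\lambda,G''_xdd\rangle:\lambda\in\Lambda^s,\ \|\lambda\|\le1\}\ge\alpha\|d\|^2\quad\text{for all }d\in C_\sigma .$$

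**(H3)** For each $\lambda\in\Lambda^s$, the form $d\mapsto\langle\lambda,G''_xdd\rangle$ is sequentially weakly lower semicontinuous.

By [7, Thm. 4.6], if $X$ is reflexive and (H1)–(H3) hold, then

$$\rho(t):=\frac{v(t^2)-v(0)}{t}$$

has a finite limit as $t\downarrow0$. When multipliers exist, [7, Thm. 3.9] gives the right derivative $v'(0)$ under parallel assumptions.

The convergence of $\rho$ can be arbitrarily slow. As is done for martingales and ergodic averages, we therefore count fluctuations. Fix a small $\bar t\in(0,1]$. Let $N(\varepsilon)$ be the supremum of the sizes of families of nonoverlapping intervals $[s,t]\subset(0,\bar t\,]$ with $|\rho(t)-\rho(s)|\ge\varepsilon$.

We call a problem *admissible* if it satisfies (H1)–(H3) and

**(H4)** $K$ is a cone and $G(x_0,0)=0$; the functions $f$ and $\langle\lambda,G\rangle$, $\lambda\in N_K(0)$, are convex in $(x,u)$; and $G''$ is Lipschitz near $(x_0,0)$.

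We call a problem *quadratic* if $f$ and $G$ are continuous polynomials of degree at most two.

Theorem 3.5, the central result, describes the worst behavior of $N(\varepsilon)$ over admissible problems as $\varepsilon\downarrow0$.

| Space $X$ | Worst case of $N(\varepsilon)$ |
|---|---|
| nonreflexive | infinite: $\rho$ has no limit |
| reflexive, not superreflexive | finite, but of arbitrarily fast growth |
| superreflexive | at most $\exp(O(\varepsilon^{-q}))$, with $q=q(X)$ |
| infinite-dimensional Hilbert or $L^p$, $1<p<\infty$ | $\exp(\Theta(1/\varepsilon))$ |
| finite-dimensional | at most polynomial in $1/\varepsilon$ |

In particular, the validity of [7, Thm. 4.6] characterizes reflexive spaces. Theorem 4.1 proves the same for [7, Thm. 3.9], even under Robinson's qualification. Proposition 3.6 shows that in $\ell^2$ hypothesis (H3) cannot be dropped, and that without convexity $N$ can grow arbitrarily fast. All these examples are quadratic and have $Y=\ell^\infty(I)$; no restriction on $Y$ is made in [7].

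Later work has treated the curvature of $K$ [8, 9], other qualification conditions [1, 2], and subdifferential estimates in Asplund spaces [16]. We know of no earlier result on the necessity of reflexivity for these expansions, or on their fluctuations. Familiar failures of directional differentiability, such as [21], come from the curvature of a convex set, which (H1) excludes. The nearest analogues we know are the characterization of reflexivity through Mosco convergence [4] and the fluctuation bounds for ergodic averages in uniformly convex spaces [3]. In $L^p$ the latter are polynomial in $1/\varepsilon$, whereas our count is exponential.

The geometric tools are classical. They are due to James [13, 14] and Pisier [17, 18], and the logarithm behind the exponential count is that of the triangle projection of Kwapień and Pełczyński [15]; see also [11]. Our contribution is the passage, in both directions, between this geometry and value functions.

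Section 2 collects the geometric facts. Section 3 treats problems without multipliers, and §4 problems with multipliers. The appendix answers two questions on restorability raised in [7].

## 2. Chains in Banach spaces

The upper estimates involve the following quantity. Let $J_X(\delta)$ be the supremum of the integers $n\ge1$ for which there are $d_1,\dots,d_n\in B_X$ with

$$\operatorname{dist}\big(\operatorname{conv}\{d_1,\dots,d_k\},\operatorname{conv}\{d_{k+1},\dots,d_n\}\big)\ge\delta\qquad(1\le k<n).\tag{2.1}$$

LEMMA 2.1. *For $0<\delta\le1$ the following hold, with $M$ and $q$ depending only on $X$.*

(i) *If $\dim X<\infty$, then $J_X(\delta)\le(1+2/\delta)^{\dim X}$.*

(ii) *If $X$ is superreflexive, then $J_X(\delta)\le\exp(M\delta^{-q})$.*

(iii) *If $X$ is a closed subspace of an $L^p$ space, $1<p<\infty$, then $J_X(\delta)\le\exp(M/\delta)$.*

*Proof.* Let $d_1,\dots,d_n\in B_X$ satisfy (2.1), with $n\ge2$.

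(i) The points are $\delta$-separated, so it suffices to compare volumes.

(ii) By Pisier's theorem [17], there are $q,M_0<\infty$ such that every $X$-valued martingale $(Z_l)$ satisfies
$$\sum_l\mathbb E\|Z_l-Z_{l-1}\|^q\le M_0\sup_l\mathbb E\|Z_l\|^q .$$
Let $2^L\le n<2^{L+1}$. Averaging $j\mapsto d_j$ over the dyadic subintervals of $\{1,\dots,2^L\}$ gives a martingale with $L$ steps and values in $B_X$. By (2.1) all its increments have norm at least $\delta/2$. Hence $L\le M_0(2/\delta)^q$.

(iii) By separation there are $h_k\in B_{X^*}$ and $\theta_k\in[-1,1]$ such that $h_k(d_j)-\theta_k$ is at most $-\delta/2$ for $j\le k$ and at least $\delta/2$ for $j>k$. Since $\sum_{j\ne k}|j-k|^{-1}\ge\log n$, we get

$$\frac\delta2(n-1)\log n\le\sum_{k<n}\sum_{j\ne k}\frac{h_k(d_j)-\theta_k}{j-k}\le\sum_{k<n}\Big\|\sum_{j\ne k}\frac{d_j}{j-k}\Big\|+\sum_{k<n}\Big|\sum_{j\ne k}\frac1{j-k}\Big| .$$

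By M. Riesz's theorem [19], the matrix $(1/(j-k))_{j\ne k}$ has finite norm $M_p$ on $\ell^p$. Integrating the scalar inequality gives the same bound on $\ell^p(L^p)$. By Hölder's inequality each of the last two sums is at most $M_pn$. Thus $\log n\le8M_p/\delta$. □

For the lower estimates we keep track of the separating functionals.

DEFINITION 1. A *chain of length $n$ and gap $\delta$* consists of $e_1,\dots,e_n\in B_X$ and $h_1,\dots,h_{n-1}\in B_{X^*}$ with $h_k(e_j)\le0$ for $j\le k$ and $h_k(e_j)\ge\delta$ for $j>k$.

An *infinite chain with gaps* $\delta_k\in(0,1]$ consists of $c\in X^*$ and bounded sequences $(p_j)\subset X$, $(g_k)\subset X^*$ with

$$c(p_j)=1,\qquad -1\le g_k(p_j)\le0\ \ (j\le k),\qquad \delta_k\le g_k(p_j)\le1\ \ (j>k).\tag{2.2}$$

It has *type* $(n_l)_{l\ge1}$ if its indices fall into consecutive blocks of lengths $n_1,n_2,\dots$, with $\delta_k=2^{-l-1}$ on the $l$th block.

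LEMMA 2.2. *Let $X$ be infinite-dimensional. Suppose that for each $l$, every closed subspace of finite codimension has a chain of length $n_l$ and gap $2^{-l-1}$. Then $X$ has an infinite chain of type $(n_l)$.*

*Proof.* We follow Mazur's construction of basic sequences. Choose $e,e'\in X$ and $c,c'\in X^*$ with $c(e)=c'(e')=1$ and $c(e')=c'(e)=0$.

Suppose the blocks before the $l$th have been built, and let $E_l$ be spanned by their vectors and by $e,e'$. Choose finitely many functionals of norm one whose maximum is at least $\|x\|/2$ at each $x\in E_l$. Let $X_l$ be the common kernel of these functionals, of $c$ and $c'$, and of the functionals of the earlier blocks. For $x\in E_l$ and $y\in X_l$ we have $\|x\|\le2\|x+y\|$, hence $\|y\|\le3\|x+y\|$.

Take a chain $(e^l_j,h^l_k)$ of length $n_l$ and gap $2^{-l-1}$ in $X_l$. Extend each $h^l_k$ by zero on $E_l$, and then to $X$, with norm at most 3. Put $h^l_{n_l}=0$.

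After the induction, $h^l_k$ vanishes at $e$, at $e'$, and on all other blocks. Set

$$p^l_j=e-2^{-l}e'+e^l_j,\qquad g^l_k=h^l_k+c'+2^{-l}c\qquad(1\le j,k\le n_l).$$

Then $c(p^l_j)=1$ and $g^l_k(p^l_j)=h^l_k(e^l_j)$. For $m\ne l$ we have $g^l_k(p^m_j)=2^{-l}-2^{-m}$, which lies in $[-1,0]$ if $m<l$ and in $[2^{-l-1},1]$ if $m>l$. In lexicographic order these sequences satisfy (2.2). □

LEMMA 2.3.

(i) *A nonreflexive space has an infinite chain with all gaps equal to $1/2$.*

(ii) *A space that is not superreflexive has infinite chains of every type.*

(iii) *An infinite-dimensional space has an infinite chain whose type satisfies $\log_2n_l=2^l-1$.*

(iv) *For each integer $m\ge2$, some superreflexive space has an infinite chain whose type satisfies $\log_2n_l=2^{m(l+1)}-1$.*

*Proof.* (i) By James's theorem [13], there are sequences $x_j\in B_X$ and $x_k^*\in B_{X^*}$ with $x_k^*(x_j)=1/2$ for $k\le j$ and $x^*_k(x_j)=0$ for $k>j$. Take $p_j=x_j$, $g_k=x^*_{k+1}$, and $c=2x_1^*$.

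(ii) A space that is not superreflexive contains finite sequences of the preceding kind, of every length [14]. Its closed subspaces of finite codimension are not superreflexive either, so Lemma 2.2 applies.

(iii) Let $n=2^L$. Take a Euclidean space with an orthonormal basis $(b_D)$ indexed by the dyadic subintervals $D$ of $\{1,\dots,n\}$. For $1\le k<n$, partition $\{k+1,\dots,n\}$ into a family $\mathcal D_k$ of at most $L$ dyadic intervals. Put

$$e_j=(L+1)^{-1/2}\sum_{D\ni j}b_D,\qquad h_k=(L+1)^{-1/2}\sum_{D\in\mathcal D_k}b_D .\tag{2.3}$$

These vectors have norm at most one, and $\langle h_k,e_j\rangle$ equals $0$ for $j\le k$ and $1/(L+1)$ for $j>k$.

By Dvoretzky's theorem [10], every infinite-dimensional space contains 2-isomorphic copies of all Euclidean spaces. It therefore has a chain of length $2^L$ and gap $1/(2L+2)$. Take $L=2^l-1$ and apply Lemma 2.2.

(iv) We use an interpolation idea of Pisier [18]. With $e_j$ from (2.3), give $\mathbb C^n$ the two norms $\|z\|_{(0)}=\sum|z_j|$ and $\|z\|_{(1)}=\|\sum z_je_j\|$. The second is Hilbertian. Let $V_L$ be the complex interpolation space [5] with parameter $1/m$.

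The coordinate vectors have norm at most one in $V_L$. The functional $z\mapsto\sum_{j>k}z_j$ has norm at most $1$ for the first norm and at most $L+1$ for the second, hence at most $(L+1)^{1/m}$ on $V_L$. Taking real parts, we obtain a chain of length $2^L$ and gap $(L+1)^{-1/m}$ in the real space $V_L$.

The map $(x,y)\mapsto\frac12(x+y,x-y)$ has norm at most $1$ on the $\ell^\infty$-square of any space, and norm $2^{-1/2}$ on the $\ell^2$-square of a Hilbert space. By interpolation,
$$\Big\|\frac{x+y}2\Big\|^{2m}+\Big\|\frac{x-y}2\Big\|^{2m}\le\frac{\|x\|^{2m}+\|y\|^{2m}}2\qquad\text{in }V_L .$$

Let $X$ be the $\ell^{2m}$-sum of infinitely many copies of each $V_L$. It satisfies the same inequality, so it is uniformly convex and hence superreflexive.

For a real unit vector $a\in\ell^{2m}$, the map $z\mapsto(a_iz)_i$ embeds $V_L$ isometrically in $X$. Its range lies in a given closed subspace of finite codimension as soon as $a$ satisfies finitely many homogeneous linear equations. So Lemma 2.2 applies, with $L=2^{m(l+1)}-1$. □

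## 3. Fluctuations of the cost when no multiplier exists

### 3.1. Upper estimates

In this subsection the problem is admissible, and we normalize $x_0=0$ and $v(0)=0$. All constants depend only on the problem.

THEOREM 3.1. *For an admissible problem and $\bar t$ small enough, there is $M$ such that*
$$N(\varepsilon)\le M\varepsilon^{-3}J_X(\varepsilon/M)\quad\text{for all small }\varepsilon>0 .$$

The proof rests on two lemmas and on Robinson's stability theorem [20]. Condition $(DCQ)$ implies Robinson's condition for $G$ as a function of the pair $(x,u)$. Hence there is $\kappa$ such that, near $(x_0,0)$,

$$\operatorname{dist}\big((x,u),G^{-1}(K)\big)\le\kappa\operatorname{dist}(G(x,u),K).\tag{3.4}$$

LEMMA 3.2. *For $\bar t$ small enough there are a constant $M$ and vectors $d_t$ such that, for $s,t\in(0,\bar t\,]$,*
$$\|d_t\|\le M,\qquad td_t\in F(t^2),\qquad|\rho(t)-f'_xd_t|\le Mt,$$
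$$|\rho(t)|\le M,\qquad|\rho(t)-\rho(s)|\le M|\log(t/s)| .\tag{3.5}$$

*Proof.* Under (H1) and (H2), every $O(\sqrt u)$-optimal path is $O(\sqrt u)$ [7, Prop. 4.4]. Applied to the path $y_u$ given by (H2), this yields $|v(u)|=O(\sqrt u)$.

Choose $x_u\in F(u)$ with $f(x_u,u)\le v(u)+u$. Let $z_u$ be the point of $[y_u,x_u]$ at distance $\min(\|x_u-y_u\|,u^{1/4})$ from $y_u$. By convexity, $z_u$ is an $o(\sqrt u)$-optimal path, so $z_u=O(\sqrt u)$. This forces $z_u=x_u$ for small $u$. The vectors $d_t=x_{t^2}/t$ then have the stated properties.

By (H4), $v$ is convex. Its one-sided derivatives at $u$ lie between the slopes of its chords over $[0,u]$ and $[u,2u]$, so they are $O(u^{-1/2})$. Therefore $\rho$ is locally Lipschitz with $\rho'(t)=O(1/t)$ almost everywhere, and (3.5) follows. □

The next lemma is the main step. It builds a good point at an intermediate scale, using finer scales for its leading term and coarser scales for its second-order correction.

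LEMMA 3.3. *There are $M,\eta_0>0$ with the following property. Let $\eta_0\ge\eta\ge t_1>\dots>t_n>0$, let $1\le k<n$, and let $t_{k+1}/\eta\le s\le\eta t_k$. If*
$$\operatorname{dist}\big(\operatorname{conv}\{d_{t_1},\dots,d_{t_k}\},\operatorname{conv}\{d_{t_{k+1}},\dots,d_{t_n}\}\big)\le\eta,$$
*then $\rho(s)\le\max_j\rho(t_j)+M\eta$.*

*Proof.* Put $A=G'_x$, $b=G'_u$, and $Q(d)=\frac12G''_xdd$, and write $d_j$ for $d_{t_j}$. By (H4), uniformly for bounded $d$,

$$t^{-2}G(td,t^2)=t^{-1}Ad+Q(d)+b+O(t).\tag{3.6}$$

Since $K$ is a cone and $t_jd_j\in F(t_j^2)$, this gives

$$t_j^{-1}Ad_j+Q(d_j)+b\in K+O(t_j),\qquad Ad_j\in K+O(t_j).\tag{3.7}$$

Choose convex combinations $x=\sum_{j\le k}\mu_jd_j$ and $y=\sum_{j>k}\nu_jd_j$ with $\|x-y\|\le\eta$. Set
$$w=\sum_{j\le k}\mu_jd_j/t_j,\qquad z=y+sw .$$
As $s\le\eta t_k$, we have $\|sw\|=O(\eta)$, and so $\|z-x\|=O(\eta)$.

The forms $\langle\lambda,Q\rangle$, $\lambda\in N_K(0)$, are convex. By the bipolar theorem, $Q(x)-\sum_{j\le k}\mu_jQ(d_j)\in K$. Averaging the first relation of (3.7) over $j\le k$, and the second over $j>k$, we obtain
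$$Aw+Q(x)+b\in K+O(\eta),\qquad s^{-1}Ay\in K+O(\eta).$$
Adding these relations and using (3.6) gives $\operatorname{dist}(G(sz,s^2),K)=O(\eta s^2)$.

By (3.4) there is a pair $(x',u')$ with $x'\in F(u')$ within $O(\eta s^2)$ of $(sz,s^2)$. For small $\eta_0$ we have $s':=\sqrt{u'}=s(1+O(\eta))$, and
$$\rho(s')\le f(x',u')/s'=f'_xy+O(\eta)\le\max_j\rho(t_j)+O(\eta).$$
Finally, $\rho(s)=\rho(s')+O(\eta)$ by (3.5). None of the constants depends on $n$. □

*Proof of Theorem 3.1.* Let $M\ge1$ serve in both lemmas, and put $\eta=\varepsilon/(4M)$. Consider $N$ nonoverlapping intervals as in the definition of $N(\varepsilon)$.

For each interval there is an integer $i$ such that $\rho\le i\varepsilon/2$ at one endpoint, called low, and $\rho\ge(i+1)\varepsilon/2$ at the other, called high. Since $\rho$ is bounded, only $O(1/\varepsilon)$ values of $i$ occur. Keep the $N'$ intervals with the most frequent value, so that $N=O(N'/\varepsilon)$, and number them from right to left.

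By (3.5), each interval has logarithmic length at least $\varepsilon/M$. Let
$$m=1+\lceil M\varepsilon^{-1}\log(1/\eta)\rceil,\qquad n=\lfloor N'/(2m)\rfloor .$$
From the intervals numbered $m,2m,\dots,2nm$, take alternately the low and the high endpoint. This gives
$$t_1>s_1>t_2>\dots>t_n>s_n,$$
where $t_1\le\eta$ and each term is at most $\eta$ times the preceding one.

For every $k<n$ we have $\rho(s_k)\ge\max_j\rho(t_j)+2M\eta$. By Lemma 3.3, the vectors $d_{t_j}/M$ satisfy (2.1) with $\delta=\eta/M$. Hence $n\le J_X(\eta/M)$. Since $N'\le2m(n+1)$ and $m=O(\varepsilon^{-2})$, the estimate follows after enlarging $M$. □

### 3.2. Lower estimates and classification of the spaces

We now turn a chain into a problem. For each $k$, one constraint keeps $x/\sqrt u$ on the side of $p_1,\dots,p_k$ until $u$ is small. Another pushes it to the side of $p_{k+1},p_{k+2},\dots$ once $u$ is small. The cost rises in a window where both constraints act.

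PROPOSITION 3.4. *Suppose $X$ has an infinite chain with gaps $\delta_k$. Then there are an admissible quadratic problem on $X$ and numbers $t_1>s_1>t_2>s_2>\cdots\to0$ such that*
$$\rho(t_k)=-1,\qquad\rho(s_k)\ge-1+\delta_k/4\qquad\text{for all }k .$$

*Proof.* Let $R=\sup_j\|p_j\|$ and $\Delta=\{c\}\cup R^{-1}B_{X^*}$. Starting from $t_1=1$, choose

$$\alpha_k=t_k/2,\qquad0<s_k\le\delta_k\alpha_k/4,\qquad\beta_k=\delta_ks_k/4,\qquad t_{k+1}=\beta_k/3 .\tag{3.8}$$

Minimize $-c(x)$ subject to

$$x^*(x)^2\le u\qquad(x^*\in\Delta),\tag{3.9}$$
$$\alpha_k\big(\delta_kc(x)-g_k(x)\big)\le u\qquad(k\ge1),\tag{3.10}$$
$$\big(c(x)+g_k(x)\big)^2-\beta_kc(x)\le u\qquad(k\ge1).\tag{3.11}$$

By (3.9), feasible points satisfy $\|x\|\le R\sqrt u$ and $|c(x)|\le\sqrt u$. In particular $F(0)=\{0\}$ and $\rho\ge-1$.

*The scales $t_j$.* We check that $x=t_jp_j$ is feasible for $u=t_j^2$, using (2.2). Condition (3.9) is clear.

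If $j\le k$, the left side of (3.10) is at most $2\alpha_kt_j\le t_j^2$. That of (3.11) is at most $t_j^2(1+g_k(p_j))^2\le t_j^2$.

If $j>k$, the left side of (3.10) is nonpositive. That of (3.11) is at most $4t_j^2-\beta_kt_j\le t_j^2$, because $\beta_k\ge3t_j$.

Thus $\rho(t_j)=-1$.

*The scales $s_k$.* Let $s_kd\in F(s_k^2)$. The $k$th constraints in (3.10) and (3.11), with $c(d)\le1$, give
$$\delta_kc(d)-g_k(d)\le\delta_k/4,\qquad c(d)+g_k(d)\le(1+\delta_k/4)^{1/2}\le1+\delta_k/4 .$$
Adding them, we get $c(d)\le(1+\delta_k/2)/(1+\delta_k)\le1-\delta_k/4$.

*Admissibility.* Let $I$ index the constraints, and let $K$ be the nonpositive cone of $Y=\ell^\infty(I)$. The linear and quadratic parts of the constraints are uniformly bounded. So they define a continuous polynomial $G(x,u)=Ax+Q(x)-u\mathbf 1$. Its components are convex, and (H4) holds.

Since $G'_u=-\mathbf 1\in\operatorname{int}K$, we have $(DCQ)$. Then $(SDCQ)$ follows from [7, Prop. 5.2] or from Theorem 5.1 below. The distance in (H1) is zero, because $K$ is a cone and $G(0,0)=0$.

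The forms in (H3) are convex and continuous, hence weakly lower semicontinuous.

Evaluation at an index $x^*\in\Delta$ is a singular multiplier of norm one. So the supremum in (H2) is at least $2\|d\|^2/R^2$. An $o(\sqrt u)$-optimal path exists because $0\in F(u)\subset R\sqrt u\,B_X$.

Finally, $\lambda\in\Lambda_0$ would give
$$c(x)=\langle\lambda,Ax\rangle\le\langle\lambda,u\mathbf 1-Q(x)\rangle=O(u)\quad\text{on }F(u),$$
contrary to $c(t_jp_j)=t_j$. Hence $\Lambda_0=\emptyset$. □

Combining the two kinds of estimates gives the main result.

THEOREM 3.5. *Let $X$ be a Banach space. The inequalities below hold for all small $\varepsilon>0$, and $M$ depends on the problem.*

(a) *The quotient $\rho$ converges for every problem on $X$ satisfying* (H1)–(H3) *if and only if $X$ is reflexive. If $X$ is not reflexive, some admissible quadratic problem has*
$$\liminf_{t\downarrow0}\rho(t)=-1,\qquad\limsup_{t\downarrow0}\rho(t)\ge-7/8 .$$

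(b) *If $X$ is not superreflexive and $\Phi:(0,1)\to\mathbb R$ is nonincreasing, some admissible quadratic problem has $N(\varepsilon)\ge\Phi(\varepsilon)$.*

(c) *If $X$ is superreflexive, there is $q=q(X)$ such that every admissible problem has $N(\varepsilon)\le\exp(M\varepsilon^{-q})$. No single $q$ works for all superreflexive spaces.*

(d) *If $X$ is a closed subspace of an $L^p$ space, $1<p<\infty$, and in particular if $X$ is a Hilbert space, every admissible problem has $N(\varepsilon)\le\exp(M/\varepsilon)$.*

(e) *If $X$ is infinite-dimensional, some admissible quadratic problem has $N(\varepsilon)\ge2^{1/(16\varepsilon)-1}$. If $X$ is finite-dimensional, every admissible problem has $N(\varepsilon)\le M\varepsilon^{-3-\dim X}$.*

*Proof.* The "if" part of (a) is [7, Thm. 4.6]. The rest of (a) follows from Lemma 2.3(i) and Proposition 3.4. The upper estimates in (c)–(e) follow from Theorem 3.1 and Lemma 2.1.

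For the lower estimates, apply Proposition 3.4 to a chain of type $(n_l)$. The intervals $[s_k,t_k]$ are disjoint, and those of the $l$th block lie in $(0,\bar t\,]$ when $l$ is large. So, for large $l$,
$$N(\varepsilon)\ge n_l\qquad\text{whenever }2^{-l-4}<\varepsilon\le2^{-l-3}.$$

Lemma 2.3(ii), with $n_l\ge\Phi(2^{-l-4})$, gives (b). Lemma 2.3(iii) gives the lower estimate in (e). Lemma 2.3(iv) gives, for each $m$, a problem on a superreflexive space with $\log_2N(\varepsilon)\ge(8\varepsilon)^{-m}-1$. This completes (c). □

*Remark.* Take the problem of (e) in $\ell^2$, where $\rho(t)\to-1$. Since $\sum_k\delta_k^r=\infty$, the function $\rho$ has infinite $r$-variation near $0$ for every $r<\infty$. Moreover, given any positive function $\omega$ with $\omega(0+)=0$, we may choose $s_k$ in (3.8) so that $\omega(s_k)\le\delta_k/k$. Then $\rho(t)+1$ is not $O(\omega(t))$. So the remainder $o(\sqrt u)$ in [7, Thm. 4.6] cannot be replaced by any fixed rate, even for admissible quadratic problems.

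### 3.3. Nonconvex constraints

Without convexity, even a Hilbert space gives no control of $N$.

PROPOSITION 3.6. *For any sequence $\delta_k\in(0,1]$ there is a quadratic problem on $\ell^2$ that satisfies* (H1) *and* (H2), *has $K$ a cone and $G(0,0)=0$, and obeys*
$$\rho(t_k)=-1,\qquad\rho(s_k)\ge-1+\delta_k/8$$
*at the scales* (3.8). *If $\delta_k\to0$, it also satisfies* (H3).

Taking $\delta_k\equiv1$ shows that (H3) cannot be omitted from [7, Thm. 4.6]. Letting $\delta_k\to0$ slowly shows that, under all the hypotheses of that theorem, $N$ can grow arbitrarily fast.

*Proof.* Let $e_0,e_1,\dots$ be an orthonormal basis and $c(x)=\langle e_0,x\rangle$. Let $\pi_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$. Minimize $-c(x)$ subject to
$$c(x)^2\le u,\qquad\tfrac12\|x\|^2\le u,$$
$$\alpha_k\|\pi_kx\|\le u,\qquad(1+\delta_k)c(x)^2-\delta_k\|\pi_kx\|^2-\beta_kc(x)\le u\qquad(k\ge1).$$
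The third constraint stands for the linear inequalities $\alpha_k\langle z,\pi_kx\rangle\le u$, $\|z\|\le1$.

The point $t_j(e_0+e_j)$ is feasible for $u=t_j^2$. For $j\le k$ this follows from $\pi_ke_j=e_j$ and $\alpha_k\le t_j$. For $j>k$ it follows from $\pi_ke_j=0$ and $\beta_k\ge3t_j$. Hence $\rho(t_j)=-1$.

If $s_kd\in F(s_k^2)$, then $\|\pi_kd\|\le\delta_k/4$. The last constraint gives $(1+\delta_k)c(d)^2\le1+\delta_k/2$. So $c(d)^2\le1-\delta_k/4$ and $c(d)\le1-\delta_k/8$.

Hypotheses (H1) and (H2) are checked as in Proposition 3.4, with the singular multiplier attached to $\frac12\|x\|^2\le u$. If $\delta_k\to0$, the map $x\mapsto(\delta_k\|\pi_kx\|^2)_k$ sends weakly convergent sequences to norm convergent sequences in $\ell^\infty$. All other quadratic terms are convex, so (H3) holds. □

## 4. Fluctuations of the cost when multipliers exist

Write $\mathcal L''_\lambda dd=f''_xdd+\langle\lambda,G''_xdd\rangle$. By [7, Thm. 3.9], $v'(0)$ exists if $X$ is reflexive and both (H1) and the following hypothesis hold.

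**(H5)** An $o(u)$-optimal path exists; the forms $\mathcal L''_\lambda dd$, $\lambda\in\Lambda_0$, are sequentially weakly lower semicontinuous; and for some bounded $\Omega\subset\Lambda_0$ and $\alpha,\sigma>0$,
$$\max_{\lambda\in\Omega}\mathcal L''_\lambda dd\ge\alpha\|d\|^2\quad\text{for all }d\in C_\sigma .$$

Reflexivity remains necessary if we add Robinson's condition

$$(CQ)\qquad0\in\operatorname{int}\,[G(x_0,0)+G'_xX-K].$$

THEOREM 4.1. *On every nonreflexive Banach space there is a quadratic problem satisfying* (H1), (H5), *and $(CQ)$ such that*
$$\liminf_{u\downarrow0}\frac{v(u)-v(0)}u=-1,\qquad\limsup_{u\downarrow0}\frac{v(u)-v(0)}u\ge-\frac{49}{64}.$$

*Proof.* Write $X=X_1\oplus\mathbb R$, where $X_1$ is a closed hyperplane. It is nonreflexive, so it has an infinite chain with gaps $1/2$. Let $F_1(u)\subset X_1$ be the set defined by (3.9)–(3.11), and consider
$$\min_{(x,\xi)}\{2\xi-c(x)^2:\ \xi\ge0,\ x\in F_1(u+\xi)\}.$$

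Put $W(u)=\sup\{c(x)^2:x\in F_1(u)\}$, so that $0\le W(u)\le u$. For $\xi>0$ and $\theta=u/(u+\xi)$, convexity gives $\theta F_1(u+\xi)\subset F_1(u)$. Therefore
$$W(u+\xi)-W(u)\le(1-\theta^2)(u+\xi)\le2\xi .$$
It follows that $v(u)=-W(u)$. The origin solves $(P_0)$, and an $o(u)$-optimal path exists with $\xi=0$.

By Proposition 3.4, $W(t_k^2)=t_k^2$, and $c(d)\le7/8$ whenever $s_kd\in F_1(s_k^2)$. For $k\ge2$, the first constraint in (3.11) also gives $c(d)\ge-s_k/\beta_1\ge-1/3$. Hence $W(s_k^2)\le\frac{49}{64}s_k^2$, which proves the two assertions on $v$.

It remains to check the hypotheses. As before, $K$ is the nonpositive cone of an $\ell^\infty$ space and $G$ vanishes at the origin. The derivative of $G$ in $\xi$ is $-\mathbf 1$, and $G'_u\in K$. This gives $(CQ)$ and $(DCQ)$, and then (H1) as in Proposition 3.4.

Each form $\mathcal L''_\lambda dd$ is a continuous convex form minus $2c(x)^2$, where $d=(x,\xi)$. It is therefore weakly lower semicontinuous.

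Let $\Omega$ consist of the functionals that put mass 2 on one constraint of the family (3.9). They belong to $\Lambda_0$, and
$$\max_{\lambda\in\Omega}\tfrac12\mathcal L''_\lambda dd=2\max\{c(x)^2,\|x\|^2/R^2\}-c(x)^2\ge\|x\|^2/R^2 .$$
On $C_\sigma$ we have $|\xi|\le\sigma\|d\|$, so $\|x\|\ge\|d\|/2$ when $\sigma$ is small. This proves (H5). □

## 5. Appendix: Restorability under the weak directional qualification

Consider a path satisfying

$$x_u=x_0+\sqrt u\,d+uw+o(u),\qquad\operatorname{dist}(G(x_u,u),K)=o(u).\tag{5.12}$$

In [7], $x_0$ is called *restorable* if for every such path and all $\gamma<1$ near 1 there is a feasible path $x_0+\gamma\sqrt u\,d+uw_\gamma+o(u)$, where $w_\gamma\to w$ as $\gamma\uparrow1$. Condition $(SDCQ)$ is restorability together with $(DCQ)$. Whether $(DCQ)$ implies restorability is left open in [7, §2].

Arutyunov and Izmailov [2] obtained closely related stability estimates under $(DCQ)$ alone, and the result below may also be obtainable from theirs. We give a direct proof from (3.4). The choice of $w_\gamma$ is that of [7, Thm. 5.1].

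THEOREM 5.1. *For arbitrary Banach spaces $X,Y$, closed convex $K$, and $G$ of class $C^2$, condition $(DCQ)$ implies $(SDCQ)$.*

*Proof.* We first join nearby points of $\Sigma=G^{-1}(K)$ by arcs. Let $p,p'\in\Sigma$ be close to $(x_0,0)$, and put $D=\|p-p'\|$. Since $K$ is convex, the image of their midpoint under $G$ is within $O(D^2)$ of $K$. By (3.4), some point of $\Sigma$ lies within $D/6$ of the midpoint, hence within $2D/3$ of both $p$ and $p'$.

Repeating this subdivision gives polygonal lines that converge uniformly. Their limit is a continuous arc in the closed set $\Sigma$ from $p$ to $p'$. It stays within $\sum_{j\ge1}(2/3)^jD=2D$ of $p$.

By $(DCQ)$ there are $\bar w\in X$ and $a>0$ with $\bar k:=G(x_0,0)+aG'(\bar w,1)\in K$. Fix $\gamma\in(0,1)$ and a path satisfying (5.12). Set
$$z(\tau)=(x_{\gamma^2u},\gamma^2u)+\tau u(\bar w,1),\qquad0\le\tau\le1 .$$
Choose $k_u\in K$ with $G(z(0))=k_u+o(u)$. Since $k_u\to G(x_0,0)$ and $G'$ is continuous,
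$$G(z(\tau))=k_u+\frac{\tau u}a(\bar k-k_u)+o(u)\in K+o(u),$$
uniformly in $\tau$. By (3.4) there is $r=o(u)$ with $\operatorname{dist}(z(\tau),\Sigma)<r$ for all $\tau$.

Subdivide the segment $z([0,1])$ into steps of length at most $r$. Replace each node by a point of $\Sigma$ within distance $r$. The parameter coordinate is $\gamma^2u+o(u)$ at the first new point and $(1+\gamma^2)u+o(u)$ at the last. So two consecutive points, at distance at most $3r$, have parameter coordinates that enclose $u$.

The arc joining them contains a point $(x,u)\in\Sigma$, and this point lies within $7r$ of some $z(\tau)$. Comparing parameter coordinates gives $\tau=1-\gamma^2+o(1)$. Hence
$$x=x_0+\gamma\sqrt u\,d+uw_\gamma+o(u),\qquad w_\gamma=\gamma^2w+(1-\gamma^2)\bar w .\qquad\square$$

*Remark.* It is also asked in [7, §5] whether one can keep $\gamma=1$ and $w_\gamma=w$. One cannot. The scalar constraint $x^2\le u$ satisfies $(DCQ)$, and the path $\sqrt u+u$ satisfies (5.12), but no path $\sqrt u+u+o(u)$ is feasible.
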